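\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}
\renewcommand{\thelem}{A.\arabic{lem}}
\theoremstyle{definition}
\newtheorem{asm}{Assumption}
\newtheorem{alg}{Algorithm}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\be}{\mathbf{e}}

\begin{document}
\title{\large\bf Heating the Gaussian prior: a dimension-independent Crank-Nicolson Langevin tempering method for multimodal Bayesian inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}{\bf ABSTRACT}\end{center}
Replica exchange with preconditioned Crank-Nicolson (pCN) Langevin dynamics heats the Gaussian prior together with the likelihood. In infinite dimensions the heated measures are mutually singular and no swap is possible, so function space methods usually heat the likelihood alone. We prove that heating the prior cannot be avoided in general, and that it can be done at a cost independent of the dimension. We modify the pCN Langevin step so that it changes the temperature. The result is an exact Metropolis move between mutually singular measures that uses one gradient and no Jacobian. Consider a posterior close to a mixture of $M$ unknown translates of the prior, with shifts of Cameron-Martin norm at most $D$. Simulated tempering with this move samples it to accuracy $\epsilon$ with $M\,\mathrm{polylog}(MD/\epsilon)$ solver calls, from a cold start, in every dimension including infinity. The theorem extends to log-concave wells, at a cost polynomial in their effective dimension, and to low-fidelity solvers. For smooth nonlinear inverse problems with non-degenerate minimizers, the cost is polylogarithmic in the barrier height. In contrast, already for $M=2$, every algorithm whose queries stay in the measure class of the prior needs $\exp(\Omega(D^2))$ calls. Every gradient-free algorithm needs $\Omega(D^2)$ calls, and the factor $M$ is optimal.

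\section{Introduction}

Two features make the posterior of a Bayesian inverse problem hard to sample. The unknown is a function, so its discretization has a large dimension $n$. The forward map is nonlinear, so the posterior may have several distant modes. For Gaussian priors, the first difficulty is addressed by the preconditioned Crank-Nicolson (pCN) algorithms \cite{BRSV,CRSW}. They are well defined for $n=\infty$, and under regularity conditions their spectral gaps are bounded below independently of $n$ \cite{HSV,KR}. These gaps can still be exponentially small in the height of the barriers between modes.

The second difficulty is usually addressed by temperature, either through simulated tempering \cite{MP} or through replica exchange \cite{CCDPW,DT}. Ou, Zhang and Lin \cite{OZL} combined the two remedies. They run pCN Langevin dynamics at two temperatures, allow a cheaper solver in the hot chain, and swap the particles. Their temperature $\tau$ divides the whole energy, so the prior covariance $B$ becomes $\tau B$. They show that swapping increases the Dirichlet form, but give no bound on the cost of a sample.

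The two remedies are in conflict. Suppose there are no data. Bounding the swap probability $\min\{1,S\}$ by $\sqrt S$ shows that its mean is at most
\[
\Big(\frac{2\sqrt{\tau_1\tau_2}}{\tau_1+\tau_2}\Big)^{n}.
\]
For $n=\infty$ the two measures are mutually singular, however close the temperatures are. The usual response is to temper only the likelihood, as in \cite{LMNT}. On the other hand, the guarantees for mixtures with unknown centres heat the whole energy, and they pay for the dimension. Ge, Lee and Risteski \cite{GLR} obtained a cost polynomial in $n$, the separation $D$, the inverse accuracy and the inverse of the smallest weight. Zhou \cite{Zhou} obtained $O(n^2\log^2D\log\epsilon^{-1})$ steps when the other parameters are fixed. He also showed that the temperature ratio $1+O(n^{-1/2})$ essentially cannot be enlarged, and asked whether Langevin steps can improve on random walk steps within simulated tempering. The recent mixture bound for replica exchange in \cite{Rud} is also polynomial in $n$. Dimension-free bounds for annealed Langevin dynamics are proved in \cite{BGSH}, but that method needs scores of smoothed versions of the target, which a forward solver does not supply.

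We remove the conflict. Near a mode, the gradient of the log-likelihood gives an estimate of its centre. We dilate the particle about this estimate within a pCN Langevin step, and the noise of the step makes the acceptance ratio finite. The contributions are the following.
\begin{enumerate}
\item We construct an exact move between mutually singular temperatures. It gives both a simulated tempering and a replica exchange algorithm on function space, with any solver at the hot levels (Theorem \ref{rev}).
\item We bound the total cost of the simulated tempering form, including initialization and the estimation of normalizing constants. The bound does not depend on the dimension or on the smallest weight, and it is polylogarithmic in the separation (Theorem \ref{main}). This is the main result.
\item We prove that methods which do not heat the prior, including likelihood tempering, need exponentially many solver calls on the same class. The gradient and the factor $M$ are also necessary (Theorem \ref{lower}).
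\item We obtain a dimension-independent, polylogarithmic cost for nonlinear inverse problems that are not mixtures (Theorem \ref{nonlinear}).
\end{enumerate}

The move has several antecedents. Dilation about the prior mean is non-centring \cite{PRS}. Tawn and Roberts \cite{TR} dilate about mode locations estimated by clustering. Ballard and Jarzynski \cite{BJ} run dynamics during a swap, and Titsias and Papaspiliopoulos \cite{TP} use gradients in joint updates of a Gaussian field and its covariance parameters. Our mixing proof follows the soft decomposition of \cite{GLR}, in the form of a weak Poincar\'e inequality \cite{RW}. Learning the weights one level at a time also comes from \cite{GLR}. The lower bounds use the standard device of hiding a mode at random.

Section 2 presents the method and its complexity. Section 3 contains the lower bounds, Section 4 treats two families of examples, and Section 5 discusses what remains open. The proofs are in the Appendix.

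\section{Tempered pCN Langevin dynamics MCMC}

\subsection{Bayesian inference}

Let the unknown $\xi$ have the prior $\N(m,B)$, where $B$ has summable eigenvalues $B_j>0$, and let $1\le n\le\infty$ be the dimension. We write $\xi=m+B^{1/2}x$ in the eigenbasis of $B$. Then $x$ has the prior $\gamma_1$, where $\gamma_\tau=\N(0,\tau I)$. The state space and its dual are
\[
X=\Big\{x:\sum_jB_jx_j^2<\infty\Big\},\qquad X^*=\Big\{g:\sum_jg_j^2/B_j<\infty\Big\},
\]
with the pairing $\ip gx=\sum_jg_jx_j$. We have $X^*\subset\ell^2\subset X$, and gradients belong to $X^*$. The symbol $|\cdot|$ denotes the $\ell^2$ norm, which is the Cameron-Martin norm. For finite $n$ all three spaces are $\mathbb R^n$. The posterior and its energy are
\[
\pi(\dd x)\propto e^{-\psi(x)}\gamma_1(\dd x),\qquad U(x)=\tfrac12|x|^2+\psi(x),
\]
where $\psi$ is the negative log-likelihood.

As in \cite{OZL}, the solver may depend on the temperature. For $\tau\ge1$, one \emph{solver call} at $x$ returns $\psi_\tau(x)\in\mathbb R$ and $g_\tau(x)\in X^*$. These maps are measurable and $\psi_1=\psi$. The \emph{exact solver} is $\psi_\tau=\psi$, $g_\tau=-\nabla\psi$. The tempered measures are
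\[
\pi_\tau=Z_\tau^{-1}e^{-\psi_\tau/\tau}\gamma_\tau,
\]
and the normalizing constants $Z_\tau$ are assumed finite.

\subsection{A Crank-Nicolson move between temperatures}

Fix $\beta\in(0,1)$ and put $\rho=\sqrt{1-\beta^2}$. From $x$ at temperature $\tau$ we propose, at temperature $\tau'$, the point
\begin{equation}\label{move}
y=g_\tau(x)+\rho\sqrt{\tau'/\tau}\,\big(x-g_\tau(x)\big)+\beta\sqrt{\tau'}\,w,\qquad w\sim\gamma_1 .
\end{equation}
Denote its law by $q_{\tau\tau'}(x,\dd y)$. For $\tau'=\tau$ this is the pCN Langevin step of \cite{CRSW,OZL}. With $a=\beta^{-1}(1/\sqrt{\tau'}-\rho/\sqrt\tau)\,g_\tau(x)$, define
\[
F_{\tau\tau'}(x,y)=\exp\Big(-\frac{\psi_\tau(x)}\tau+\frac1\beta\Big\langle a,\frac y{\sqrt{\tau'}}-\frac{\rho x}{\sqrt\tau}\Big\rangle-\frac{|a|^2}2\Big),
\]
and let $S_{\tau\tau'}(x,y)=F_{\tau'\tau}(y,x)/F_{\tau\tau'}(x,y)$. Every term is finite for $n=\infty$.

Take temperatures $1=\tau_0<\dots<\tau_K$ and weights $c_k>0$. From now on a subscript $j$, $k$, $l$ or $K$ on $\pi$, $Z$, $q$, $g$ or $S$ stands for the corresponding temperature. The \emph{tempering chain} moves from $(x,k)$ as follows. It selects each of $l=k-1,k,k+1$ with probability $1/6$. It holds with the remaining probability, and also if $l$ is not a level. Otherwise it draws $y\sim q_{kl}(x,\cdot)$ and moves to $(y,l)$ with probability
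\[
\min\{1,(c_l/c_k)S_{kl}(x,y)\}.
\]
A step needs at most one new solver call.

\begin{thm}[Reversibility]\label{rev}
Let $1\le n\le\infty$, and let the solver be arbitrary.
\begin{enumerate}[(a)]
\item The tempering chain is reversible for $\Pi(\dd x,k)=\omega_k\pi_k(\dd x)$, where $\omega_k=c_kZ_k/\sum_lc_lZ_l$.
\item Given two replicas $(x,x')$, draw $y\sim q_{\tau\tau'}(x,\cdot)$ and $y'\sim q_{\tau'\tau}(x',\cdot)$ independently, and move to $(y',y)$ with probability $\min\{1,S_{\tau\tau'}(x,y)S_{\tau'\tau}(x',y')\}$. This exchange is reversible for $\pi_\tau\otimes\pi_{\tau'}$.
\end{enumerate}
\end{thm}

\subsection{Dimension-independent complexity}

We compare the posterior with a reference mixture. The algorithm does not know the centres, the weights or the shape of its wells.

\begin{asm}[Reference wells]\label{A1}
The function $V:X\to[0,\infty)$ is convex and $C^2$, with a bounded second derivative, $V(0)=0$, and $\sum_j\partial_j^2V\le r$ everywhere. There are $\mu_1,\dots,\mu_M\in X^*$, real numbers $b_1,\dots,b_M$ with maximum $b_*$, and $D\ge3$, such that $|\mu_i|\le D$ and $|b_*|\le D^2$. We put
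\[
\phi_i(x)=-b_i-\ip{\mu_i}x+\tfrac12|\mu_i|^2+V(x-\mu_i),\qquad \phi=-\log\sum_{i=1}^Me^{-\phi_i}.
\]
\end{asm}

Thus $e^{-\phi}\gamma_1$ is a mixture of $M$ translates of $e^{-V}\gamma_1$ with weights $e^{b_i}$. The number $r$ is the effective dimension of a well. The directions in which $V$ is curved may vary from point to point.

\begin{asm}[Accuracy]\label{A2}
There are $\Delta,\kappa,\eta\ge0$ such that, for all $\tau\ge1$ and $s\ge1$, the complement of
\[
G_\tau(s)=\big\{x:\ |\psi_\tau(x)-\phi(x)|\le(\Delta+\kappa s)\tau,\ \ |g_\tau(x)+\nabla\phi(x)|\le\eta\sqrt{s\tau}\big\}
\]
has mass at most $e^{-s}$ under the measure $\pi_\tau+\sum_ie^{(b_i-b_*)/\tau}\N(\mu_i,\tau I)$.
\end{asm}

The basic case is that of uniform bounds,
\begin{equation}\label{uniform}
|\psi_\tau-\phi|\le\Delta\tau,\qquad|g_\tau+\nabla\phi|\le\eta\sqrt\tau ,
\end{equation}
for which $\kappa=0$. Positive $\kappa$ is needed only in Section \ref{sec:nonlinear}. For an accuracy $0<\epsilon\le1/2$, put
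\[
R=2+r+\Delta+\kappa+\eta,\qquad L=\log\frac{MR\log D}\epsilon .
\]
Let $M_*=M$ if $V$ is a quadratic form, possibly zero, and $M_*=M^2$ otherwise. With a large absolute constant $A$, we choose
\begin{equation}\label{par}
\begin{gathered}
t_0=AL,\qquad t_1=ARt_0,\qquad t=ARt_1,\qquad \beta=(ARt)^{-1},\\
\tau_k=e^{k\beta^2},\qquad K=\lceil\beta^{-2}\log(4RD^2)\rceil,\\
T=\lceil AM_*e^{4(\Delta+\kappa t)}K^2\beta^{-2}t\rceil,\qquad N=\lceil AK^2t\rceil .
\end{gathered}
\end{equation}
A \emph{run} consists of $T$ steps of the tempering chain, started at level $K$ from a draw of $\gamma_{\tau_K}$.

\begin{alg}\label{algo}
Set $c_K=1$. For $j=K-1,\dots,0$, carry out the following stage.
\begin{enumerate}
\item Set $c_j=e^{-6t}c_{j+1}(c_{j+1}/c_{j+2})^{\exp(\beta^2)}$, omitting the last factor if $j=K-1$.
\item Make $N$ independent runs on the levels $j,\dots,K$. Let $\hat\omega_k$ be the fraction of them that end at level $k$.
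\item If $\hat\omega_j<\hat\omega_K$, double $c_j$ and return to step 2. Otherwise replace $c_k$ by $c_k/\hat\omega_k$ for all $k\ge j$.
\end{enumerate}
Then make $N$ further runs on all levels, and return the end point of the first that ends at level $0$. Return $0$ if there is none, if a division by zero occurs, or if a stage needs step 2 more than $20t$ times.
\end{alg}

\begin{thm}[Dimension-independent complexity]\label{main}
There are absolute constants $A$ and $C$ with the following property. Let $1\le n\le\infty$, and let Assumptions \ref{A1} and \ref{A2} hold. Then the law of the output of Algorithm \ref{algo} is within total variation distance $\epsilon$ of $\pi$, and the number of solver calls is at most
\[
M_*\,e^{4\Delta+C\kappa R^2L}\,(RL)^C\log^5D .
\]
In particular, for Gaussian wells under \eqref{uniform} with bounded $r,\Delta,\eta$, the number of calls is $M\,\mathrm{polylog}(MD/\epsilon)$.
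\end{thm}

The proof routes the mass of each well to the top temperature along the heated copies of that well. The main estimate is that, on such a copy, $g_\tau(x)$ lies within $7R\sqrt{t\tau}$ of the centre with high probability. This holds even when wells overlap, and although $x$ itself is at a distance of order $\sqrt{n\tau}$ from the centre.

\begin{rem}
Condition \eqref{uniform} gives a rule for choosing the low-fidelity models considered in \cite{OZL}. At temperature $\tau$, the potential may be wrong by $O(\tau)$ and its gradient by $O(\sqrt\tau)$. The errors may be systematic. They cause no bias at the cold level, and no correction factor is needed.
\end{rem}

\section{Limits of speeding up}

The method heats the prior and uses the gradient, and we now show that both are necessary. For $n=\infty$, define the temperature of a point by
\[
\Theta(x)=\limsup_{d\to\infty}\frac1d\sum_{j\le d}x_j^2 .
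\]
If the law of $x$ is absolutely continuous with respect to the prior, then $\Theta(x)=1$ almost surely. If $x\in\ell^2$, then $\Theta(x)=0$. Hence $\Theta\le1$ at all queries of pCN and its Langevin and Hamiltonian variants started from the prior. This remains true when they are combined with likelihood tempering, sequential Monte Carlo, or optimization in the Cameron-Martin space.

Let $\mathcal P(n,M,D)$ be the class of smooth $\psi$ whose exact solver satisfies \eqref{uniform} with $\Delta=\eta=1$, for a reference as in Assumption \ref{A1} with $V=0$ and at most $M$ wells. Theorem \ref{main} gives the cost $M\,\mathrm{polylog}(MD/\epsilon)$ on this class.

\begin{thm}[Lower bounds]\label{lower}
Let $D\ge8$. Suppose a randomized algorithm makes at most $T$ adaptive calls to the exact solver, and its output is within total variation distance $1/4$ of $\pi$ for every $\psi\in\mathcal P(n,M,D)$.
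\begin{enumerate}[(a)]
\item Let $n=\infty$, $M\ge2$ and $\tau\ge1$. If, on every input, all queries satisfy $\Theta\le\tau$ almost surely, then $T+1\ge\frac15\exp\big(D^2/(32\tau)\big)$.
\item If $n\ge D^2$ and only values of $\psi$ are used, then $T+1\ge D^2/80$.
\item If $M\ge8$ and $D\ge M^2$, then $T+1\ge(M-2)/20$.
\end{enumerate}
\end{thm}

By part (a), any algorithm of polylogarithmic cost must reach temperatures of order at least $D^2/\log\log D$. Algorithm \ref{algo} goes up to order $D^2$ on this class.

\section{Examples}

\subsection{Gaussian and log-concave mixtures}

Let $\pi$ be a mixture of $M$ Gaussians with a common covariance $\Sigma\preceq B$, in the original coordinates. Then $V$ is quadratic and $r=\operatorname{tr}(B^{1/2}\Sigma^{-1}B^{1/2}-I)$. The cost is $M\,\mathrm{poly}(r,\log(MD/\epsilon))$. If $\Sigma$ is known, one may use it as an auxiliary prior covariance, and then $r=0$.

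The class studied in \cite{GLR,Zhou} consists of mixtures of translates of $e^{-f}$ on $\mathbb R^n$, where after scaling $I\preceq\nabla^2f\preceq\Lambda I$ and $\min f=f(0)=0$. It satisfies Assumption \ref{A1} with $V=f-|x|^2/2$. Our bound replaces $n$ by $r=\sup\operatorname{tr}(\nabla^2f-I)$. When $r$ is of order $n$, our bound is still polynomial, but its exponent is worse than that of \cite{Zhou}.

\subsection{Nonlinear inverse problems}\label{sec:nonlinear}

We now drop the mixture structure. Let $\|\cdot\|_*$ be a continuous seminorm on $X$ that comes from a quadratic form, with $\E\|w\|_*^2\le r_0$ for $w\sim\gamma_1$. We assume the smoothness condition
\begin{equation}\label{smooth}
|\ip{\nabla\psi(x)-\nabla\psi(y)}z|\le\|x-y\|_*\|z\|_* .
\end{equation}
If the gradient is $\Lambda$-Lipschitz in the original variable $\xi$, this holds with $r_0=\Lambda\operatorname{tr}B$. We also assume that, for some critical points $\mu_1,\dots,\mu_M$ of $U$ and some $\alpha\in(0,1]$,
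\begin{equation}\label{growth}
U(x)\ge\min_i\Big\{U(\mu_i)+\frac\alpha2|x-\mu_i|^2\Big\},\qquad x\in\ell^2 .
\end{equation}
The modes may have different shapes and depths. There may be any number of further local minima, with barriers of height of order $D^2$.

\begin{thm}[Nonlinear problems]\label{nonlinear}
Let $1\le n\le\infty$ and $D\ge3$. Assume \eqref{smooth} and \eqref{growth}, with $|\mu_i|\le D$ and $|\min U|\le D^2$. Then the exact solver satisfies Assumptions \ref{A1} and \ref{A2} with $V=0$ and with $\Delta,\kappa,\eta$ depending only on $(M,r_0,\alpha)$. Consequently Algorithm \ref{algo} reaches accuracy $\epsilon$ with at most $(\epsilon^{-1}\log D)^{C'}$ calls, where $C'$ depends only on $(M,r_0,\alpha)$.
\end{thm}

For example, let $\Psi=\frac12\|{\bf d}-{\bf G}\|_2^2$, where the forward map ${\bf G}:X\to\mathbb R^{n_d}$ is $C^2$ and is bounded together with its first two derivatives. Suppose $\frac12|x|^2+\Psi$ has finitely many global minimizers, all with coercive Hessians on $\ell^2$. Then it satisfies \eqref{growth}. Otherwise there would be a sequence along which the excess energy, divided by the squared distance to the minimizers, tends to zero. This sequence is bounded because $\Psi\ge0$, so it is minimizing. Since $\ell^2\subset X$ is compact, a subsequence converges to a minimizer weakly in $\ell^2$ and strongly in $X$. Its $\ell^2$ norms then converge, so it converges in $\ell^2$, which contradicts coercivity.

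Now divide both the noise variance and the prior covariance by $\lambda\ge3$. In our coordinates the potential becomes $\psi(x)=\lambda\Psi(x/\sqrt\lambda)$. The numbers $M,r_0,\alpha$ are unchanged, $D=O(\sqrt\lambda)$, and all barriers are multiplied by $\lambda$. The cost is a power of $\epsilon^{-1}\log\lambda$, on the function space itself.

\section{Conclusions}

Heating the prior, as in \cite{OZL}, makes ordinary swaps fail under mesh refinement, while leaving it unheated can cost $\exp(\Omega(D^2))$ solver calls. A pCN Langevin step that also changes the temperature avoids both losses. For Gaussian wells of bounded effective dimension, its cost is optimal up to logarithmic factors in every dimension.

Some questions remain. The complexity theorem concerns the simulated tempering form. For the exchange of Theorem \ref{rev}(b), Lemma \ref{edge} with $b_i=b_*$ bounds the mean acceptance between adjacent levels from below independently of $n$, but we have not bounded the mixing time of a full system of replicas. The exponents that result from \eqref{par} are large, and those parameters are meant for the proof rather than for practice. Finally, the global condition \eqref{smooth} would have to be localized to cover log-normal permeabilities.

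\section*{Appendix}

\subsection*{Proof of theorem \ref{rev}}
\begin{proof}
Let $u,w\sim\gamma_1$ be independent and $v=\rho u+\beta w$. The law $\Gamma$ of $(u,v)$ is symmetric. Hence the law $\Gamma_{\tau\tau'}$ of $(\sqrt\tau u,\sqrt{\tau'}v)$ satisfies $\Gamma_{\tau\tau'}(\dd x,\dd y)=\Gamma_{\tau'\tau}(\dd y,\dd x)$. Equation \eqref{move} reads
\[
y/\sqrt{\tau'}=\rho x/\sqrt\tau+\beta(w+a),
\]
where $a\in X^*$ depends only on $x$. The Cameron-Martin formula gives
\[
Z_\tau\,\pi_\tau(\dd x)\,q_{\tau\tau'}(x,\dd y)=F_{\tau\tau'}(x,y)\,\Gamma_{\tau\tau'}(\dd x,\dd y).
\]
The stationary flow of accepted moves from $(x,k)$ to $(y,l)$ is therefore a fixed multiple of
\[
\min\{c_kF_{\tau_k\tau_l}(x,y),\ c_lF_{\tau_l\tau_k}(y,x)\}\,\Gamma_{\tau_k\tau_l}(\dd x,\dd y),
\]
which is symmetric. This proves (a). In (b) the flow is a multiple of
\[
\min\{F_{\tau\tau'}(x,y)F_{\tau'\tau}(x',y'),\ F_{\tau'\tau}(y,x)F_{\tau\tau'}(y',x')\}\,\Gamma_{\tau\tau'}(\dd x,\dd y)\Gamma_{\tau'\tau}(\dd x',\dd y').
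\]
It is unchanged when $(x,x')$ and $(y',y)$ are interchanged.
\end{proof}

\subsection*{Proof of theorem \ref{main}}

We use the following classical facts in finite dimensions. A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $\sqrt{2s}$ with probability at most $e^{-s}$. Marginals of log-concave functions are log-concave. A probability measure with a log-concave density relative to a Gaussian of covariance $sI$ satisfies $\Var f\le s\,\E|\nabla f|^2$, so its covariance is at most $sI$ \cite{BL}.

Part (c) of the first lemma is the spectral gap of the proximal sampler, see \cite{CCSW}, and part (d) is from \cite{DP}. We include the short proofs.

\begin{lem}[One well]\label{well}
Let $W$ satisfy the conditions on $V$ in Assumption \ref{A1}. Put $h=\int e^{-W}\dd\gamma_1$ and $\pi^W=h^{-1}e^{-W}\gamma_1$.
\begin{enumerate}[(a)]
\item $|\nabla W|^2\le2rW$, $\ e^{-r/2}\le h\le1$, and $\gamma_1(W>3rs)\le e^{-s}$ for $s\ge1$.
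\item The total variation distance between $\pi^W$ and its translate by $\be\in X^*$ is at most $\frac12\sqrt{1+r}\,|\be|$.
\item Let $z\sim\gamma_1$. Given $z$, let $u,v$ be independent with law $\N(\sqrt\rho z,(1-\rho)I)$, so that $(u,v)\sim\Gamma$. Put $\varphi(z)=\E[e^{-W(u)}|z]$. For bounded measurable $f$,
\[
\Var_{\pi^W}f\le\beta^{-2}\,\E\Big[(f(u)-f(v))^2\,\frac{e^{-W(u)-W(v)}}{h\,\varphi(z)}\Big].
\]
\item Let $Y$ be a centred Gaussian vector in $X$, and let $F>0$ be bounded, continuous and log-concave. For $0<\theta\le1$, we have $\E[F(Y)^\theta]\le(\E F(\sqrt\theta\,Y))^\theta$.
\end{enumerate}
\end{lem}

\begin{proof}
Suppose first that $n<\infty$. If $r=0$ then $W=0$, so in (a) we may assume $r>0$.

(a) Since $0\preceq\nabla^2W\preceq rI$, we have $0\le W(x-\nabla W(x)/r)\le W(x)-|\nabla W(x)|^2/(2r)$. Thus $\sqrt W$ is $\sqrt{r/2}$-Lipschitz. The heat equation and $W(0)=0$ give $\int W\dd\gamma_1\le r/2$, and Jensen's inequality bounds $h$. By concentration, $\sqrt W\le\sqrt{r/2}\,(1+\sqrt{2s})\le\sqrt{3rs}$ outside a set of measure $e^{-s}$.

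(b) Let $H=W+|x|^2/2$. Under $\pi^W$ we have $\E\nabla H=0$, so the relative entropy is $\E[H(x-\be)-H(x)]\le(1+r)|\be|^2/2$. Apply Pinsker's inequality.

(c) The fraction in the statement is a probability density, and we work under the tilted law. Then $u\sim\pi^W$, and $z$ has the log-concave density $\varphi/h$ relative to $\gamma_1$. Given $z$, the points $u,v$ are independent with a common law of covariance at most $(1-\rho)I$. The function $\bar f(z)=\E[f(u)|z]$ satisfies
\[
|\nabla\bar f|^2=\frac{\rho}{(1-\rho)^2}\,|\operatorname{Cov}(f(u),u\,|\,z)|^2\le\frac\rho{1-\rho}\Var(f(u)|z).
\]
Hence
\[
\Var f(u)=\Var\bar f+\E\Var(f(u)|z)\le\frac{\E\Var(f(u)|z)}{1-\rho}=\frac{\E(f(u)-f(v))^2}{2(1-\rho)},
\]
and $2(1-\rho)\ge\beta^2$.

(d) After a linear substitution $Y\sim\gamma_1$. The derivative of $s\mapsto s\log\int F^{\theta/s}\dd\gamma_s$ equals the differential entropy of the probability measure proportional to $F^{\theta/s}\gamma_s$, minus that of $\gamma_s$. The first measure has covariance at most $sI$, so the derivative is nonpositive. Compare $s=\theta$ with $s=1$.

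For $n=\infty$, let $P_d$ be the projection on the first $d$ coordinates. Apply the above to $W\circ P_d$, $P_d\be$ and $P_dY$, and let $d\to\infty$. The functions and their gradients converge pointwise, so (a) and (d) follow from Fatou's lemma and dominated convergence. The probability densities in (b) and (c) converge pointwise, hence in $L^1$. This gives (b), and (c) for $f$ depending on finitely many coordinates. Such $f$ are dense in $L^2(\pi^W)$.
\end{proof}

\noindent{\bf Notation.} Until the final count of solver calls, $c$ and $C$ denote positive absolute constants that do not depend on $A$. By \eqref{par}, $MKt/(\beta\epsilon)\le CA^{15}e^{CL}$, and $L\ge1$. So for large $A$,
\begin{equation}\label{small}
MKt/(\beta\epsilon)\le e^{t_0/10},\qquad r\le t_1/A .
\end{equation}
Write $\delta(s)=\Delta+\kappa s$, which is at most $Rs$ for $s\ge1$, and put $\delta=\delta(t)$ and $G_k=G_{\tau_k}$. Adding a constant to all potentials amounts to changing the $c_k$, and the next three lemmas involve the $c_k$ only through $\omega$. In them we may therefore assume $b_1=b_*=0$.

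Let $W_k(u)=V(\sqrt{\tau_k}u)/\tau_k$. Lemma \ref{well} applies to $W_k$, and we call its normalizing constant $h_k$. Let $\pi_{ik}$ be the law of $\mu_i+\sqrt{\tau_k}u$ with $u\sim\pi^{W_k}$. By the Cameron-Martin formula,
\[
e^{-\phi_i/\tau_k}\gamma_{\tau_k}=e^{b_i/\tau_k}h_k\,\pi_{ik}\le e^{b_i/\tau_k}\N(\mu_i,\tau_kI).
\]
Let $\bar\pi_k=\bar Z_k^{-1}e^{-\phi/\tau_k}\gamma_{\tau_k}$ be the tempered reference, and put
\[
p_i=e^{\phi-\phi_i},\qquad d_{ik}=\int p_i\,\dd\bar\pi_k,\qquad\sigma_{ik}=e^{b_i/\tau_k}h_k/\bar Z_k .
\]
We have $\sum_ip_i=1$ and $p_ie^{-\phi/\tau}=p_i^{1-1/\tau}e^{-\phi_i/\tau}$. Since $\tau_k\ge1$, it follows that
\begin{equation}\label{sandwich}
p_i\bar\pi_k\le\sigma_{ik}\pi_{ik}\le\bar\pi_k,\qquad h_k\le\bar Z_k\le Mh_k,\qquad d_{ik}\le\sigma_{ik}\le e^{b_i/\tau_k}\le M\sigma_{ik}.
\end{equation}
By Assumption \ref{A2}, $\pi_k(G_k(s))\ge1/2$ for $s\ge1$. Also $\bar\pi_k(G_k(s)^c)\le e^{r/2-s}\le1/2$ for $s\ge t_1$. Integrating the two densities over $G_k(s)$ gives
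\begin{align}
Z_k&\le2e^{\delta(s)}\bar Z_k, & \pi_k&\ge\tfrac12e^{-2\delta(s)}\bar\pi_k\ \text{ on }G_k(s), && s\ge1,\label{cmp1}\\
\bar Z_k&\le2e^{\delta(s)}Z_k, & \pi_k&\le2e^{2\delta(s)}\bar\pi_k\ \text{ on }G_k(s), && s\ge t_1.\label{cmp2}
\end{align}
We call the well $i$ \emph{active} at level $k$ if $b_i\ge-t\tau_k/2$. It is then active at all hotter levels. Finally, let $J_{kl}(\dd x,\dd y)$ be the minimum of the measures $\pi_k(\dd x)q_{kl}(x,\dd y)$ and $\pi_l(\dd y)q_{lk}(y,\dd x)$.

\begin{lem}[Flow along a well]\label{edge}
Let $i$ be active at level $k$, and let $l\in\{k,k+1\}$. Use the coordinates $x=\mu_i+\sqrt{\tau_k}u$ and $y=\mu_i+\sqrt{\tau_l}v$. There is a set $\Omega$ with $\Gamma(\Omega^c)\le e^{-r/2-t/3}$ on which $|W_k(u)-W_l(v)|\le1$. The measure
\[
Q^i_{kl}=\mathbf 1_\Omega\,h_k^{-1}e^{-W_k(u)}\,\Gamma(\dd u,\dd v)
\]
has mass at least $1/2$, its marginals are at most $\pi_{ik}$ and $9\pi_{il}$, and
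\[
J_{kl}\ge c\,e^{-2\delta}\min\{\sigma_{ik},\sigma_{il}\}\,Q^i_{kl}.
\]
\end{lem}

\begin{proof}
Under $\Gamma$, the vector $w=(v-\rho u)/\beta$ is standard Gaussian and independent of $u$. In the present coordinates, \eqref{move} replaces $w$ by $w+a$, where now
\[
a=\frac{\sqrt{\tau_k/\tau_l}-\rho}{\beta}\cdot\frac{g_k(x)-\mu_i}{\sqrt{\tau_k}} .
\]
Therefore
\begin{equation}\label{CM}
\N(\mu_i,\tau_kI)(\dd x)\,q_{kl}(x,\dd y)=e^{\ip aw-|a|^2/2}\,\Gamma(\dd u,\dd v).
\end{equation}
Consider the conditions
\begin{enumerate}[(i)]
\item $x\in G_k(t)$;
\item $W_k(u)\le3rt$ and $W_k(2u)\le12rt$;
\item $|\ip\be u|\le\sqrt{2t}\,|\be|$ for $\be=\mu_{i'}-\mu_i$, $\ i'=1,\dots,M$;
\item $|\ip\be w|\le\sqrt{2t}\,|\be|$ for $\be=a$ and $\be=\nabla W_k(u)$.
\end{enumerate}
Let $\Omega$ be the set where they hold, together with the conditions obtained by interchanging $(u,x,k)$ and $(v,y,l)$. Condition (i) fails with probability at most $e^{-t/2}$, by Assumption \ref{A2} and activity. Lemma \ref{well}(a), applied to $W_k$ and $W_k(2\,\cdot)/4$, controls (ii). In (iv) the vectors $\be$ depend only on $u$, so (iii) and (iv) are scalar Gaussian tail bounds. Thus $\Gamma(\Omega^c)\le CMe^{-t/2}\le e^{-r/2-t/3}$. We now work on $\Omega$.

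\emph{The drift locates the centre.} Write $\tau=\tau_k$ and $\be=\mu_{i'}-\mu_i$. By activity, (ii), (iii) and $|\be|\sqrt{2t\tau}\le|\be|^2/4+2t\tau$,
\begin{align*}
\phi_{i'}(x)-\phi_i(x)&=b_i-b_{i'}+\tfrac12|\be|^2-\sqrt\tau\ip\be u+V(x-\mu_{i'})-\tau W_k(u)\\
&\ge\tfrac14|\be|^2+V(x-\mu_{i'})-3Rt\tau .
\end{align*}
The left side is at most $\log(1/p_{i'})$. By Lemma \ref{well}(a),
\[
|\nabla\phi_{i'}(x)+\mu_i|^2\le2|\be|^2+4rV(x-\mu_{i'})\le8R\big(\log(1/p_{i'})+3Rt\tau\big).
\]
We have $\nabla\phi=\sum p_{i'}\nabla\phi_{i'}$ and $\sum p_{i'}\log(1/p_{i'})\le\log M\le t$. Jensen's inequality gives $|\nabla\phi(x)+\mu_i|^2\le32R^2t\tau$. With (i), we obtain
\[
|g_k(x)-\mu_i|\le7R\sqrt{t\tau_k}.
\]
Since $|(\tau_k/\tau_l)^{\pm1/2}-\rho|\le2\beta^2$, it follows that $|a|\le14/(A\sqrt t)$. By (iv), the density in \eqref{CM} is at least $1/2$. The same argument applies to the reverse move.

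\emph{The energy changes little.} By convexity, $\ip{\nabla W_k(u)}u\le W_k(2u)$, and so
\begin{align*}
W_k(u)-W_k(v)&\le\ip{\nabla W_k(u)}{(1-\rho)u-\beta w}\\
&\le\beta^2W_k(2u)+\beta\sqrt{2t}\,|\nabla W_k(u)|\le C\beta rt\le C/A .
\end{align*}
In the same way $W_l(v)-W_l(u)\le C/A$. Let $s=\sqrt{\tau_l/\tau_k}\in[1,e^{\beta^2/2}]$, so that $W_l(u)=s^{-2}W_k(su)$. Convexity gives $W_k(u)\le W_k(su)\le W_k(u)+(s-1)W_k(2u)$. Hence, at every point, $W_k\le2W_l$ and $|W_l-W_k|\le\beta^2W_k(2\,\cdot)$. By (ii) and its counterpart, the last bound is at most $C/A$ at both $u$ and $v$. Together these estimates give $|W_k(u)-W_l(v)|\le1$.

\emph{Conclusion.} The mass of $Q^i_{kl}$ is at least $1-e^{r/2}\Gamma(\Omega^c)\ge1/2$. Moreover $h_l\le eh_k+\Gamma(\Omega^c)\le3h_k$, and likewise $h_k\le3h_l$. So $h_k^{-1}e^{-W_k(u)}$ and $h_l^{-1}e^{-W_l(v)}$ agree on $\Omega$ within a factor $9$, which gives the bounds on the marginals. By \eqref{sandwich} and \eqref{cmp1}, $\pi_k\ge\frac12e^{-2\delta}\sigma_{ik}\pi_{ik}$ on $G_k(t)$. With \eqref{CM} this gives $\pi_k(\dd x)q_{kl}(x,\dd y)\ge\frac14e^{-2\delta}\sigma_{ik}Q^i_{kl}$. The reverse flow is at least $\frac1{36}e^{-2\delta}\sigma_{il}Q^i_{kl}$ for the same reasons.
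\end{proof}

\begin{lem}[Congestion]\label{cong}
For $j\le k$, we have $\sum_id_{ij}/\sigma_{ik}\le M_*$.
\end{lem}

\begin{proof}
By \eqref{sandwich}, $d_{ij}\le e^{b_i/\tau_j}\le e^{b_i/\tau_k}\le M\sigma_{ik}$, which gives $M^2$.

Now let $V$ be quadratic. The differences $\phi_i-\phi_{i'}$ are affine, so $p_i$ is log-concave. Also $\pi_{ik}$ is a Gaussian centred at $\mu_i$ with covariance proportional to $\tau_k$. Put $\theta=\tau_j/\tau_k$ and
\[
z_{ik}=e^{b_i/\tau_k}\int p_i^{1-1/\tau_k}\,\dd\pi_{ik},\qquad z_k=\sum_iz_{ik}=\bar Z_k/h_k .
\]
Apply Lemma \ref{well}(d) to $F=p_i(\mu_i+\cdot)^{1-1/\tau_j}$, noting that $F^\theta\ge p_i(\mu_i+\cdot)^{1-1/\tau_k}$. This gives $z_{ik}\le z_{ij}^\theta$, and then $z_k\le M^{1-\theta}z_j^\theta$ by H\"older's inequality. Since $d_{ij}=z_{ij}/z_j$,
\[
\sigma_{ik}=e^{b_i/\tau_k}/z_k\ge z_{ij}^\theta/z_k\ge M^{\theta-1}d_{ij}^\theta .
\]
Therefore $\sum_id_{ij}/\sigma_{ik}\le M^{1-\theta}\sum_id_{ij}^{1-\theta}\le M$.
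\end{proof}

\begin{lem}[Mixing]\label{mix}
Consider the tempering chain on the levels $k_0,\dots,K$, and suppose $\omega_j\le16\omega_k$ whenever $k_0\le j\le k$. Then the final state of a run is within total variation distance $5e^{-t_0/2}$ of $\Pi$.
\end{lem}

\begin{proof}
Let $f=(f_k)$ take values in $[0,1]$, and let $\cE(f)$ be the Dirichlet form of the chain. Put $\cE_{kl}=\int(f_k(x)-f_l(y))^2\dd J_{kl}$, with $\cE_{K,K+1}=0$. Then $\cE(f)\ge\frac1{12}\sum_{|k-l|\le1}\min\{\omega_k,\omega_l\}\cE_{kl}$. By the hypothesis on $\omega$, for every $j$,
\begin{equation}\label{dir}
\omega_j\sum_{k\ge j}(\cE_{kk}+\cE_{k,k+1})\le C\cE(f).
\end{equation}
Denote the mean and the variance of $f_k$ under $\pi_{ik}$ by $m_{ik}$ and $\Var_{ik}$.

\emph{Step 1: within a well.} Let $i$ be active at level $k$. Take $\Omega$ from Lemma \ref{edge} with $l=k$, and $(u,z,v)$ from Lemma \ref{well}(c) with $W=W_k$. Let $\mathcal B$ be the set of $(z,v)$ for which $\PP((u,v)\notin\Omega\,|\,z,v)>1/2$. By Markov's inequality, $\PP(\mathcal B)\le2\Gamma(\Omega^c)$. Under the tilted law, $(z,v)$ has density $e^{-W_k(v)}/h_k\le e^{r/2}$, so $\mathcal B$ has tilted probability at most $2e^{-t/3}$. Outside $\mathcal B$, conditional independence gives
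\[
\varphi(z)=\E[e^{-W_k(u)}|z,v]\ge\tfrac12e^{-W_k(v)-1},
\]
so the tilting density is at most $2e\,h_k^{-1}e^{-W_k(u)}$ there. We split according to $\Omega$ and use Lemmas \ref{well}(c) and \ref{edge} to get
\begin{equation}\label{s1}
\begin{aligned}
\Var_{ik}&\le C\beta^{-2}\Big(\int(f_k(x)-f_k(y))^2\dd Q^i_{kk}+e^{-t/3}\Big)\\
&\le C\beta^{-2}\big(e^{2\delta}\sigma_{ik}^{-1}\cE_{kk}+e^{-t/3}\big).
\end{aligned}
\end{equation}

\emph{Step 2: between levels and between wells.} For $l=k+1$, write
\[
m_{ik}-m_{il}=(m_{ik}-f_k(x))+(f_k(x)-f_l(y))+(f_l(y)-m_{il}),
\]
square, and integrate against $Q^i_{kl}$. By Lemma \ref{edge},
\begin{equation}\label{s2}
(m_{ik}-m_{il})^2\le C\big(\Var_{ik}+\Var_{il}+e^{2\delta}(\sigma_{ik}^{-1}+\sigma_{il}^{-1})\cE_{kl}\big).
\end{equation}
Since $|\mu_i-\mu_1|/\sqrt{\tau_K}\le R^{-1/2}$, Lemma \ref{well}(b) shows that the minimum of $\pi_{iK}$ and $\pi_{1K}$ has mass at least $1/2$. Integrating against this minimum gives
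\begin{equation}\label{s3}
(m_{iK}-m_{1K})^2\le4(\Var_{iK}+\Var_{1K}).
\end{equation}

\emph{Step 3: a weak Poincar\'e inequality.} Fix a level $j$, and let $\sum'$ run over the wells active at $j$. The other wells have $d_{ij}\le e^{-t/2}$. By \eqref{sandwich},
\[
\int(f_j-m_{1K})^2\dd\bar\pi_j\le Me^{-t/2}+2\sum\nolimits'\sigma_{ij}\Var_{ij}+2\sum\nolimits'd_{ij}(m_{ij}-m_{1K})^2 .
\]
We telescope $m_{ij}-m_{1K}$ along $m_{ij},m_{i,j+1},\dots,m_{iK},m_{1K}$, which has at most $K+1$ increments, and apply the Cauchy-Schwarz inequality. We then insert \eqref{s1}--\eqref{s3} and sum over $i$, using Lemma \ref{cong} and $\sigma_{1K}\ge1/M$. The result is
\[
\int(f_j-m_{1K})^2\dd\bar\pi_j\le\frac{CM_*e^{2\delta}K}{\beta^{2}}\sum_{k\ge j}(\cE_{kk}+\cE_{k,k+1})+\frac{CMK^2}{\beta^{2}}e^{-t/3}.
\]
We pass to $\pi_j$ by \eqref{cmp2} at the smaller scale $t_1$:
\[
\Var_\Pi f\le\sum_j\omega_j\int(f_j-m_{1K})^2\dd\pi_j\le e^{-t_1}+2e^{2\delta(t_1)}\sum_j\omega_j\int(f_j-m_{1K})^2\dd\bar\pi_j .
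\]
Here $\delta(t_1)\le\delta$ and $\delta(t_1)\le t/A$. We use the first bound for the main term, with \eqref{dir}, and the second for the error term, with \eqref{small}. This gives
\begin{equation}\label{wpi}
\Var_\Pi f\le T_0\,\cE(f)+2e^{-t_1},\qquad T_0=CM_*e^{4\delta}K^2\beta^{-2}.
\end{equation}
The kernel $P$ of the chain is reversible and holds with probability at least $1/2$, so $\Var_\Pi Pf\le\Var_\Pi f-\cE(f)$. The iterates of $f$ take values in $[0,1]$, and $T\ge T_0t_1$. Iterating \eqref{wpi} therefore gives
\[
\Var_\Pi P^Tf\le e^{-T/T_0}+2e^{-t_1}\le3e^{-t_1}.
\]

\emph{Step 4: the initial law.} Let $\varrho$ be the density of $\gamma_{\tau_K}$ relative to $\N(\mu_1,\tau_KI)$. Its second moment is $e^{|\mu_1|^2/\tau_K}\le2$. Let $E$ be the set of $x=\mu_1+\sqrt{\tau_K}u$ with $x\in G_K(t_0)$, $W_K(u)\le3rt_0$ and $\varrho(x)\le e^{t_0}$. Under $\N(\mu_1,\tau_KI)$ its complement has probability at most $3e^{-t_0}$. By the Cauchy-Schwarz inequality, $\gamma_{\tau_K}(E^c)\le3e^{-t_0/2}$.

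We have $\omega_K\ge1/(32K)$. By \eqref{sandwich} and \eqref{cmp1}, the density of the initial law relative to $\Pi$ is therefore at most
\[
CKMe^{t_0+3rt_0+2\delta(t_0)}\le e^{CRt_0}\le e^{t_1/2}
\]
on $E$. The mean of $f$ at the end of the run thus differs from $\Pi(f)$ by at most $3e^{-t_0/2}+(e^{t_1/2}\cdot3e^{-t_1})^{1/2}\le5e^{-t_0/2}$.
\end{proof}

\begin{proof}[Completion of the proof]
We no longer assume $b_*=0$. By \eqref{sandwich}--\eqref{cmp2} at the scale $t_1$,
\begin{equation}\label{logZ}
|\log Z_k-b_*/\tau_k|\le t .
\end{equation}
Call the weights on a set of levels \emph{balanced} if the numbers $c_kZ_k$ agree within a factor $4$. Put $\zeta=1/(200K)$, and call an execution of step 2 \emph{accurate} if $|\hat\omega_k-\omega_k|\le\zeta$ for all $k$. Suppose the hypothesis of Lemma \ref{mix} holds. Then the bias of $\hat\omega_k$ is at most $\zeta/2$ by \eqref{small}. By Hoeffding's inequality, the execution is accurate except with conditional probability $CKe^{-t}$. We show by induction that, as long as all executions are accurate, this hypothesis holds and each stage ends with balanced weights.

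Let the weights on $j+1,\dots,K$ be balanced, and put $y_k=\log(Z_k/Z_{k+1})$. By \eqref{logZ}, $y_k$ is within $2t$ of $b_*(1-e^{-\beta^2})/\tau_k$. Hence $|y_j-e^{\beta^2}y_{j+1}|\le4.5t$ for $j<K-1$, and $|y_{K-1}|\le2t+1$ because $|b_*|\le D^2\le\tau_{K-1}$. By balance, $\log(c_{j+2}/c_{j+1})$ is within $\log4$ of $y_{j+1}$. After step 1 we therefore have
\[
e^{-11t}\le\omega_j/\omega_K\le1 .
\]
As long as $\omega_j\le4\omega_K$, the hypothesis of Lemma \ref{mix} holds, and $\omega_k\ge1/(32K)\ge6\zeta$ for $k>j$. If $\hat\omega_j<\hat\omega_K$, then $\omega_j\le\omega_K+2\zeta\le2\omega_K$, so $\omega_j\le4\omega_K$ still holds after doubling. The stage thus ends within $\log_2(4e^{11t})+1\le20t$ executions. When it ends, $\omega_j\ge\omega_K-2\zeta\ge4\zeta$. All ratios $\hat\omega_k/\omega_k$ then lie in $[3/4,5/4]$, and the new weights are balanced.

The probability that some execution is inaccurate is at most $CK^2te^{-t}\le\epsilon/3$. For balanced weights on all levels, $\omega_0\ge1/(8K)$. By Lemma \ref{mix}, a run ends at level $0$ with probability at least $1/(16K)$, so all $N$ final runs miss it with probability at most $\epsilon/3$. Conditionally on ending at level $0$, the end point is within total variation distance $CKe^{-t_0/2}\le\epsilon/3$ of $\pi$. This proves the accuracy.

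The number of solver calls is at most $(20tK+1)N(T+1)$, which is an absolute multiple of $M_*e^{4\delta}K^5\beta^{-2}t^3$ at most. Substituting $t=A^3R^2L$ and $\beta^{-1}=A^4R^3L$ gives the stated bound.
\end{proof}

\subsection*{Proof of theorem \ref{lower}}
\begin{proof}
Fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$ and $|\chi'|\le2$. Let $\be$ be uniform on the unit sphere of the first $d$ coordinates, and let $Y$ denote the output.

(a) Take $\mu_1=0$, $\mu_2=D\be$ and $b_1=b_2=0$, and put
\[
\phi(x)=-\log\big(1+e^{D\ip\be x-D^2/2}\big),\qquad\psi^\be(x)=\chi(\ip\be x-D/4)\,\phi(x).
\]
The values and the gradients of these two functions differ by at most $(D+2)e^{D-D^2/4}<1$, so $\psi^\be$ is in the class. Let $E_\be=\{x:\ip\be x\ge D/4,\ \Theta(x)\le\tau\}$. The measure $e^{-\psi^\be}\gamma_1$ gives mass at least $0.99$ to $E_\be$ and at most $1$ to its complement. So $\pi(E_\be)\ge0.45$, and $Y\in E_\be$ with probability at least $1/5$.

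Run the algorithm on $\psi=0$ with the same internal randomness. Its queries and output $x^1,\dots,x^{T+1}$ do not depend on $\be$ or $d$. The two executions agree until a query falls in $E_\be$. Hence
\[
\frac15\le\sum_{j=1}^{T+1}\PP(x^j\in E_\be)\le\sum_{j=1}^{T+1}\E\Big[\mathbf 1_{\{\Theta(x^j)\le\tau\}}\exp\Big(-\frac{d\,D^2}{32|P_dx^j|^2}\Big)\Big],
\]
where we used the spherical cap bound $\PP(\be_1\ge s)\le e^{-ds^2/2}$ \cite{Ball}. Let $d\to\infty$. By the reverse Fatou lemma, each term has limit superior at most $\exp(-D^2/(32\tau))$.

(b) Take $d=\lceil D^2\rceil$ and $\psi(x)=-D\ip\be x$, so that $\pi=\N(D\be,I)$. We may assume $T+1\le d$. Project the queries and the output on the first $d$ coordinates and orthonormalize them in order, inserting an arbitrary new direction in case of linear dependence. This gives $\mathbf f_1,\dots,\mathbf f_{T+1}$. Each $\mathbf f_j$ is determined by the internal randomness and by $\ip\be{\mathbf f_1},\dots,\ip\be{\mathbf f_{j-1}}$. Given these, the remaining part of $\be$ is rotation invariant. So the $\ip\be{\mathbf f_j}$ have the joint law of the first $T+1$ coordinates of $\be$, and
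\[
\E\sum_j\ip\be{\mathbf f_j}^2=(T+1)/d .
\]
Under $\pi$, the event $\{\ip\be Y\ge D/2,\ |P_dY|^2\le8d\}$ has probability at least $0.99-0.25$, by Markov's inequality. For the output it has probability at least $0.4$. On this event the sum above is at least $D^2/(32d)$. Hence $T+1\ge D^2/80$.

(c) We use only the first coordinate. Let $\phi^0$ be the reference with $\mu_i=iM$ and all $b_i=0$, and let $p_i=e^{\phi^0-\phi_i}$. For $1<j<M$, put
\[
\psi^j(x)=\phi^0(x)-\chi(2-|x-\mu_j|/M)\log\big(1+(M-1)p_j(x)\big).
\]
Without the cutoff, this is the reference with $b_j=\log M$. The cutoff acts only where $|x-\mu_j|\ge M$. There $p_j\le e^{-M^2/2}$ and $|p_j'|\le M^2p_j$, so $\psi^j$ is in the class. Its posterior gives mass at least $0.99M/(2M-1)\ge0.45$ to $I_j=\{|x-\mu_j|<2M\}$. Outside $I_j$ the solver answers as it does for $\phi^0$. Each point lies in at most four of the $I_j$. Choosing $j$ uniformly and comparing with the execution on $\phi^0$, as in (a), we obtain $1/5\le4(T+1)/(M-2)$.
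\end{proof}

\subsection*{Proof of theorem \ref{nonlinear}}
\begin{proof}
Here $C'$ denotes constants depending only on $(M,r_0,\alpha)$. Take $V=0$ and $b_i=-U(\mu_i)$, so that Assumption \ref{A1} holds. Assumption \ref{A2} is unaffected by adding a constant to $\psi$, so we may suppose that the numbers $u_i=U(\mu_i)$ have minimum $u_1=0$. The quadratic form $\|\cdot\|_*^2$ has trace at most $r_0$ on $\ell^2$, and in particular $\|z\|_*^2\le r_0|z|^2$. Since $\nabla\psi(\mu_i)=-\mu_i$, the function $\phi_i$ is the tangent plane of $\psi$ at $\mu_i$. By \eqref{smooth},
\begin{equation}\label{taylor}
|\psi(x)-\phi_i(x)|\le\tfrac12\|x-\mu_i\|_*^2,\qquad|\nabla\psi(x)+\mu_i|^2\le r_0\|x-\mu_i\|_*^2 .
\end{equation}

Put $c_0=1+r_0/\alpha$. Let $E$ be the span of the $\mu_i$ and of the eigenvectors of the form whose eigenvalues exceed $1/(4c_0)$. Then $E\subset X^*$ and $d=\dim E\le M+4c_0r_0$. Write $x=x'+x''$, where $x'$ is the orthogonal projection on $E$. For $w\sim\gamma_1$, the parts $w'$ and $w''$ are independent. On $E^\perp$ the form has norm at most $1/(4c_0)$, and $(1-2a)^{-1/2}\le e^{2a}$ for $0\le a\le1/4$. Hence
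\begin{equation}\label{tail}
\E e^{c_0\|w''\|_*^2}\le e^{2c_0r_0}.
\end{equation}
Define
\[
H(x)=\min_i\{u_i+|x'-\mu_i|^2\}+\|x''\|_*^2 .
\]

\emph{The error is controlled by $H$.} Let $i$ attain the minimum in $H(x)$. For every $j$,
\[
\phi_j(x)-\phi_i(x)=u_j-u_i+\tfrac12|x'-\mu_j|^2-\tfrac12|x'-\mu_i|^2\ge\tfrac14|\mu_j-\mu_i|^2-H(x).
\]
Thus $0\le\phi_i-\phi\le H+\log M$. The left side above is at most $\log(1/p_j)$, so averaging with the weights $p_j$ gives $|\nabla\phi+\mu_i|^2\le4(H+\log M)$. Also $\|x-\mu_i\|_*^2\le2(1+r_0)H$. With \eqref{taylor}, we obtain
\begin{equation}\label{errH}
|\psi-\phi|+|\nabla\psi-\nabla\phi|^2\le C'(1+H).
\end{equation}

\emph{$H/\tau$ has an exponential moment.} For every $i$ we have $\ip{\nabla\psi(\mu_i)}{x''}=0$, so \eqref{smooth} gives
\[
\psi(x)\ge\psi(x')-\sqrt{r_0}\,|x'-\mu_i|\,\|x''\|_*-\tfrac12\|x''\|_*^2 .
\]
Choose $i$ attaining the minimum in \eqref{growth} at $x'$. By Young's inequality,
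\[
\tfrac12|x'|^2+\psi(x)\ge u_i+\frac\alpha4|x'-\mu_i|^2-\Big(\frac12+\frac{r_0}\alpha\Big)\|x''\|_*^2 .
\]
We bound $H$ by its term with this $i$, sum over the possible $i$, and integrate over $x'$ and $x''$ separately. By \eqref{tail},
\[
\int e^{\alpha H/(8\tau)}e^{-\psi/\tau}\,\dd\gamma_\tau\le M(4/\alpha)^{d/2}e^{2c_0r_0}.
\]
In particular $Z_\tau<\infty$. By \eqref{taylor} with $i=1$ and Jensen's inequality, $Z_\tau\ge e^{-r_0/2}$. Moreover,
\[
e^{-u_i/\tau}\int e^{\alpha H/(8\tau)}\,\dd\N(\mu_i,\tau I)\le\E e^{(|w'|^2+\|w''\|_*^2)/8}\le C'.
\]
So $e^{\alpha H/(8\tau)}$ has integral at most $C'$ under the measure in Assumption \ref{A2}. By Markov's inequality, for $s\ge1$ we have $H\le C's\tau$ outside a set of mass $e^{-s}$. By \eqref{errH} and $\tau\ge1$, Assumption \ref{A2} holds with $\Delta=0$ and $\kappa=\eta=C'$.

Finally, $R\le C'$ and $L\le C'\log(\epsilon^{-1}\log D)$, so Theorem \ref{main} gives the stated cost.
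\end{proof}

\end{document}
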